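# Plurality Rules of Higher Order: Limits on the Average Risk of Selecting Valid Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the family plurality rule, the clustering method of Apfel and Liang (2024) has the limiting distribution of the oracle estimator, which knows the valid instruments. We determine when an estimator with this property can also have the oracle's risk. The model has normal errors, fixed numbers of instruments and endogenous regressors, and a full-rank first stage in every just-identified submodel. Risk is a truncated moment of the estimation error, averaged over the assignment of instruments to groups and over a continuous distribution of the groups' estimands. For each moment we give a necessary and sufficient condition on the group sizes. With one regressor, oracle mean squared error is attainable exactly when the valid group outnumbers the three largest invalid groups combined. When the condition fails, we find the best exponent of the risk among consistent estimators. Clustering attains this exponent once its critical value is raised. With the recommended value, its truncated mean squared error in the published single-regressor design is of order $1/\log n$.

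## 1 Introduction

When some candidate instrumental variables (IVs) affect the outcome directly, a causal effect can still be identified by looking for the value on which most of them agree. Apfel and Liang (2024) carry this out for $P$ endogenous regressors. They apply agglomerative hierarchical clustering (AHC) to the just-identified estimates and check the largest cluster with a Sargan test. If the valid IVs generate the largest family of estimates, the result has the limiting distribution of oracle two-stage least squares (2SLS).

This paper asks how far that theorem can be strengthened from distributions to moments. The obstacle is that invalid IVs may nearly agree by chance and outvote the valid ones. Such coincidences become rare as the sample grows, but each produces an error of constant size. We compute how much they must contribute to the average risk.

Earlier work has concentrated on identification, limit distributions and coverage. Guo et al. (2018) and Windmeijer et al. (2021) prove oracle properties under plurality for one regressor. Burman et al. (2026) derive the pointwise limit of a mode estimator. For several regressors, Liang et al. (2022) use a generalized majority rule. Guo (2023) and Mei et al. (2026) construct confidence intervals that tolerate selection errors.

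Closest to our question, Apfel and Liang observe that sufficiently dispersed violations favour family plurality. Mei et al. (2026, Proposition 1) prove that with independent, continuously distributed coefficients, $P+1$ valid IVs give plurality almost surely. We show that the oracle's risk requires more.

In a normal model with fixed dimensions and truncated loss, we obtain three results.

1. **An exact condition for each moment.** An estimator with the oracle property can match the oracle's average $r$-th moment if and only if a *plurality rule of order $r$* holds. Order zero is family plurality, and all orders together are the generalized majority rule. If each invalid IV has its own dispersed direct effect and majority fails, mean squared error requires $P+3$ valid IVs.
2. **Matching bounds when the condition fails.** Let $k$ be the smallest number of coincidences that produce a competitor at least as large as the valid group. If that competitor can only tie, the best average risk over all estimators has order $n^{-k/2}$. If it can win, the best risk among estimators that are stable under local violations is asymptotic to $C_*(r\log n/n)^{k/2}$, with an explicit constant. One estimator attains these bounds without knowing the group sizes.
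3. **The position of AHC.** With a critical value such as $(\log n)^2$, AHC attains the optimal exponent. At the recommended significance level $0.1/\log n$, its risk decays at best like a power of $1/\log n$ whenever some invalid family is overidentified.

Leeb and Pötscher (2008) show that sparse regression estimators have poor worst-case risk because of small coefficients. Our bounds concern average risk and come from large violations that nearly coincide. The lower bounds use Le Cam's two-point method and the constrained-risk idea of Brown and Low (1996). The estimator that attains them is the downward testing procedure of Andrews (1999), with a particular critical value.

Section 2 sets out the model. Section 3 states the bounds, and Section 4 applies them to the simulation design of Apfel and Liang. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Assumptions

The outcome $y$ is $n\times1$, the regressors $D$ are $n\times P$, and the instruments $Z$ are $n\times J$, with $J>P$ fixed. A subscript $A\subseteq\{1,\dots,J\}$ selects rows. We write $\|v\|_W^2=v^\top Wv$ and $t_+=\max(t,0)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

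### 2.1 Model Setup

The structural equation and the first stage are
$$y=D\beta+Z\alpha+u,\qquad D=Z\gamma+\varepsilon .$$
The valid set is $V=\{j:\alpha_j=0\}$. It has $g$ elements, and $s=J-g$ IVs are invalid. The reduced form is $y=Z\Gamma+e$, with $\Gamma=\gamma\beta+\alpha$. We collect the coefficients in the $J\times(P+1)$ matrix $\theta=(\Gamma,\gamma)$, and write $\gamma_j^\top$ for row $j$ of $\gamma$.

For $|A|\ge P$, let $\hat\beta_A$ be the 2SLS estimator that treats $A$ as valid and controls for the other IVs. Let $\mathrm{Sar}(A)$ be its Sargan statistic. The oracle estimator is $\hat\beta_V$.

### 2.2 Assumptions

**Assumption 1.** $Z$ is nonrandom and $Q_n=Z^\top Z/n\to Q$, with $Q$ positive definite.

**Assumption 2.** Every $P\times P$ submatrix of $\gamma$ is invertible.

**Assumption 3.** The rows of $(e,\varepsilon)$ are independent $N(0,\Omega)$, with $\Omega$ fixed and positive definite.

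Assumption 2 is that of Apfel and Liang. Put
$$W_A=\big((Q^{-1})_{AA}\big)^{-1},\qquad d_A=\min_b\|\Gamma_A-\gamma_Ab\|_{W_A},\qquad \sigma^2(b)=(1,-b^\top)\,\Omega\,(1,-b^\top)^\top,$$
and let $\beta_A$ be the minimizer in $d_A$. Call $A$ *concordant* if $d_A=0$.

A family, in the sense of Apfel and Liang, consists of the $P$-subsets of a maximal concordant set. Their family plurality rule therefore says that $V$ is the unique largest concordant set. Let $\Theta$ contain all $\theta$ that satisfy Assumption 2 and have a unique largest concordant set. Denote that set by $V(\theta)$ and its estimand by $\beta(\theta)$.

An estimator is *consistent* if it converges in probability to $\beta(\theta)$ at every $\theta\in\Theta$. It has the *oracle property* if $\sqrt n(\hat\beta-\beta)$ and $\sqrt n(\hat\beta_V-\beta)$ have the same limit law at every $\theta\in\Theta$.

The next assumption makes dispersion precise while allowing invalid IVs to share an estimand.

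**Assumption 4 (Dispersed groups).** Fix $\gamma$ and sizes $m_1\ge\dots\ge m_L\ge1$ with sum $s\ge1$ and $g>\max(m_1,P)$. The IVs are partitioned uniformly at random into groups $G_0,G_1,\dots,G_L$ of sizes $g,m_1,\dots,m_L$. Independently, $x=(b_0,\dots,b_L)\in\mathbb R^{P(L+1)}$ is drawn from a continuous, compactly supported density $f$ that is positive at some point $x^\circ=(b^\circ,\dots,b^\circ)$. Then
$$\beta=b_0,\qquad \Gamma_j=\gamma_j^\top b_l\quad(j\in G_l).$$

For example, the $b_l$ may be independent draws from one continuous, compactly supported density. If all $m_l=1$, every invalid IV has its own continuously distributed direct effect. Almost surely, $V=G_0$ and family plurality holds (Lemma 2). Given the partition, we regard $\theta$, $d_A$ and $\beta_A$ as functions of $x$.

Fix $r>0$. Since 2SLS has only finitely many moments (Kinal, 1980), we truncate the loss:
$$\ell(v)=\min(\|v\|,1)^r,\qquad R_n(\hat\beta)=E\,\ell(\hat\beta-\beta).$$
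The expectation is over the partition, $x$ and the sample. The oracle risk $R_n^{or}=R_n(\hat\beta_V)$ has exact order $n^{-r/2}$.

## 3 Limits on the Average Risk

### 3.1 Plurality of Order $r$

**Definition 1.** For $|A|\ge P$, put
$$\mathrm{cost}(A)=\sum_{l=0}^L\min(|A\cap G_l|,P)-P .$$
The set $A$ is a *rival* if it contains at most $P-1$ valid IVs.

The cost is the number of independent linear equations that $x$ must satisfy for $A$ to be concordant. Only rivals can be concordant at a false value.

**Definition 2.** For $r\ge0$, let $M_r$ be the largest size of a rival with cost at most $r$. *Plurality of order $r$* holds if $g>M_r$. Let $k$ be the smallest integer with $M_k\ge g$, and put $k=\infty$ if there is none.

Thus plurality of order $r$ is the condition $k>r$.

**Proposition 1.** With $m_l=0$ for $l>L$,
$$M_r=\min\Big\{s+P-1,\;\;P+\lfloor r\rfloor+\sum_{l=1}^{\lfloor r/P\rfloor+1}(m_l-P)_+\Big\}.$$

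Assumption 4 gives $k\ge1$. Also, $k=\infty$ exactly when $g>(J+P-1)/2$, the generalized majority rule of Liang et al. (2022).

**Theorem 1 (Oracle risk).** Under Assumptions 1–4, there is an estimator with the oracle property and $R_n(\hat\beta)/R_n^{or}\to1$ if and only if plurality of order $r$ holds.

For mean squared error, $r=2$, the condition is that either generalized majority or the following inequality holds.

| Regressors | Condition |
|---|---|
| $P=1$ | $g>m_1+m_2+m_3$ |
| $P=2$ | $g>\max(m_1,2)+\max(m_2,2)$ |
| $P\ge3$ | $g>\max(m_1,P)+2$ |

Additional regressors can weaken the requirement, because two large invalid groups then have to agree in more coordinates.

### 3.2 Lower Bounds

The sharpest bound uses a requirement on the probability of gross errors.

**Definition 3.** Consider sequences $\theta_n\to\theta$, with all terms and the limit in $\Theta$. Suppose $|V(\theta_n)|$ exceeds the size of every set that is concordant at $\theta$ and not contained in $V(\theta)$. An estimator is *$r$-stable* if, along every such sequence and for every $\delta>0$,
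$$\Pr\nolimits_{\theta_n}\big(\|\hat\beta-\beta(\theta)\|>\delta\big)\le n^{-r/2+o(1)} .$$

These sequences allow local violations, provided that the exactly valid IVs outnumber the IVs of each globally invalid family. Along them $\beta(\theta_n)\to\beta(\theta)$. By Markov's inequality, stability is necessary for risk of the oracle's order along such sequences.

Suppose $k<\infty$ and $M_k>g$. Let $\mathcal A$ be the collection of rivals that have more than $g$ elements, have cost $k$, and contain every group they meet in at least $P$ IVs. For $A\in\mathcal A$, put
$$H_A=\{x:d_A(x)=0\},\qquad U_A=\Big\{v\in H_A^\perp:\min_{B\subseteq A,\ |B|>g}d_B(v)<1\Big\}.$$
The subspace $H_A$ has codimension $k$, and $U_A$ is a finite union of bounded ellipsoids (Lemmas 2 and 3). Define $C_*$ as the average over partitions of
$$\sum_{A\in\mathcal A}\mathrm{vol}_k(U_A)\int_{H_A}\sigma\big(\beta_A(h)\big)^k\,\ell\big(\beta_A(h)-b_0(h)\big)\,f(h)\,dh. \tag{1}$$

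**Theorem 2 (Lower bounds).** Let Assumptions 1–4 hold and $k<\infty$.

(a) If $M_k=g$, there are $c,\delta>0$ such that every estimator has $\Pr(\|\hat\beta-\beta\|>\delta)\ge c\,n^{-k/2}$ for large $n$. In particular, $\liminf n^{k/2}R_n(\hat\beta)>0$.

(b) If $M_k>g$, every consistent estimator has $n^{k/2}R_n(\hat\beta)\to\infty$.

(c) If $M_k>g$, then $0<C_*<\infty$, and every $r$-stable estimator has
$$R_n(\hat\beta)\ge(C_*-o(1))\Big(\frac{r\log n}{n}\Big)^{k/2}.$$

The estimators need not select instruments. Part (a) covers even those that know $\gamma$, $\Omega$, $f$ and the group sizes.

### 3.3 An Estimator That Attains the Bounds

Given a critical value $\xi_n$, call $A$ *accepted* if $\mathrm{Sar}(A)\le\xi_n$.

**Algorithm 1 (Downward testing, after Andrews, 1999).**

1. Set $\xi_n=r\log n+\sqrt{\log n}$.
2. Among the largest accepted sets, choose a set $\hat A$ with the smallest Sargan statistic.
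3. Return $\hat\beta_{\hat A}$.

**Theorem 3 (Upper bounds).** Under Assumptions 1–4, Algorithm 1 has the oracle property and is $r$-stable. Its risk is
$$R_n=\begin{cases}(1+o(1))\,R_n^{or},&k>r,\\[2pt] O(n^{-k/2}),&k\le r,\ M_k=g,\\[2pt] (C_*+o(1))\,(r\log n/n)^{k/2},&k\le r,\ M_k>g.\end{cases}$$

For mean squared error, this critical value is about $2\log n$, which corresponds to a significance level of $n^{-1+o(1)}$.

### 3.4 Agglomerative Hierarchical Clustering

AHC starts with the $\binom JP$ just-identified estimates as separate clusters. It repeatedly joins the two clusters $\mathcal S,\mathcal T$ that minimize Ward's criterion
$$\frac{|\mathcal S||\mathcal T|}{|\mathcal S|+|\mathcal T|}\,\|\bar{\mathcal S}-\bar{\mathcal T}\|^2,$$
where bars denote means. For $K=1,2,\dots$, it then tests the IVs that appear in the largest of the $K$ clusters, and stops at the first accepted set. Ties go to the cluster with more IVs, and then to the smaller Sargan statistic. If no set is accepted, the output may be defined arbitrarily. Critical values may depend on the degrees of freedom, provided they all equal $\xi_n(1+o(1))$.

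**Theorem 4 (Risk of AHC).** Let Assumptions 1–3 hold.

(a) Suppose Assumption 4 holds, $\xi_n/\log n\to\infty$ and $\xi_n=n^{o(1)}$. Then, for every $r>0$,
$$R_n(\hat\beta_{AHC})=(1+o(1))R_n^{or}+O\big((\xi_n/n)^{k/2}\big),$$
where the last term is absent if $k=\infty$.

(b) Suppose $\xi_n\to\infty$ and $\xi_n=o(n)$. Let $\theta\in\Theta$ have a concordant set $B\not\subseteq V$ with $|B|>P$. Then there are $C,\delta>0$ such that, for large $n$,
$$\Pr\nolimits_\theta\big(\|\hat\beta_{AHC}-\beta\|>\delta\big)\ge e^{-C\xi_n}.$$

With $\xi_n=(\log n)^2$, AHC therefore has the oracle's risk whenever Theorem 1 permits it. Otherwise no consistent estimator improves on it by more than a power of $\log n$. The level $0.1/\log n$ instead gives $\xi_n\sim2\log\log n$, and part (b) then bounds the risk at $\theta$ below by a power of $1/\log n$.

## 4 The Single-Regressor Simulation Design

The single-regressor design of Apfel and Liang has $J=21$, $\beta=0$, $\gamma_j=0.4$ and $Q_{ij}=0.5^{|i-j|}$. The direct effects equal $1$ for IVs 1–6, $0.5$ for IVs 7–12 and $0$ for IVs 13–21. At this fixed parameter we can find the exact order of the risk.

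**Proposition 2.** In this design, under Assumptions 1 and 3, AHC at significance level $0.1/\log n$ satisfies, for large $n$,
$$\frac{c}{\log n}\le\Pr(|\hat\beta_{AHC}|>1)\le E\min(|\hat\beta_{AHC}|,1)^2\le\frac{C}{\log n}.$$

A false rejection of the nine valid IVs can split them into clusters of four and five. An invalid group of six is then the largest cluster and is accepted. This is in line with the reported simulations. For $n=500,1000,2000$, the standard deviations are $0.179,0.135,0.160$ for AHC and $0.025,0.017,0.012$ for the oracle, although the median absolute errors agree.

Raising the critical value removes this problem at a fixed parameter. It cannot remove the loss in Theorem 2. Keep the group sizes $(9;6,6)$ and draw the estimands as in Assumption 4. The best truncated mean squared error of a $2$-stable estimator then has order $\sqrt{\log n/n}$ for $P=1$ and $\log n/n$ for $P=2$. For $P=3$, the oracle's risk is attainable.

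## 5 Conclusion

Family plurality delivers the oracle's limiting distribution. In the model studied here, the oracle's average $r$-th moment requires plurality of order $r$, and suitably tuned AHC attains it under exactly that condition.

The results assume fixed dimensions, normal homoskedastic errors and strong instruments. When $k\le r$ and $M_k=g$, we have determined the optimal rate but not the constant. We have also not determined whether AHC can attain $C_*$.

## Appendix: Proofs

There are finitely many partitions, so we condition on the partition except in the proof of Theorem 2(a).

### A.1 Sampling Bounds

Let $\hat\theta=(\hat\Gamma,\hat\gamma)$ be the least squares estimator, and let $\hat\Omega$ be the residual covariance matrix with divisor $n$. Define $W_{n,A}$ and $\hat\sigma^2$ by using $Q_n$ and $\hat\Omega$ in place of $Q$ and $\Omega$. By partitioned regression, $\hat\beta_A$ attains the minimum in
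$$T_A=\min_b\|\hat\Gamma_A-\hat\gamma_Ab\|^2_{W_{n,A}},\qquad\text{and}\qquad \mathrm{Sar}(A)=\frac{nT_A}{\hat\sigma^2(\hat\beta_A)+T_A}. \tag{2}$$

Put
$$X=\sqrt n\|\hat\theta-\theta\|,\qquad \mathcal E_n=\{X\le n^{1/4},\ \|\hat\Omega-\Omega\|\le n^{-1/4}\}.$$
Both depend only on the errors, so they are independent of $x$. Normal and Wishart tail bounds give $\Pr(X>t)\le Ce^{-ct^2}$ and $\Pr(\mathcal E_n^c)\le Ce^{-c\sqrt n}$.

**Lemma 1.** The following hold on $\mathcal E_n$ for large $n$, uniformly over compact sets of $\theta$ satisfying Assumption 2.

(i) $\|\hat\beta_A-\beta_A\|\le C(d_A+X/\sqrt n)$.

(ii) $\sqrt{\mathrm{Sar}(A)}=(1+o(1))\sqrt n\,d_A/(\sigma^2(\beta_A)+d_A^2)^{1/2}+O(X)$.

(iii) If $d_A=0$, then $\mathrm{Sar}(A)\le(1+Cn^{-1/4})Y$, where $Y\sim\chi^2_{|A|}$.

*Proof.* The difference $\hat\beta_A-\beta_A$ is a bounded matrix times $\hat\Gamma_A-\hat\gamma_A\beta_A$. This gives (i).

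Uniform continuity gives $\hat\beta_A=\beta_A+o(1)$, so both minimizers are bounded. For bounded $b$, the sample and population norms in the two minimizations differ by a factor $1+o(1)$ and an additive term $O(X/\sqrt n)$. Hence $\sqrt{T_A}=(1+o(1))d_A+O(X/\sqrt n)$, and (2) gives (ii).

For (iii), take $Y=n\|\hat\Gamma_A-\hat\gamma_A\beta_A\|^2_{W_{n,A}}/\sigma^2(\beta_A)$. Then $nT_A\le\sigma^2(\beta_A)Y$, while $\hat\sigma^2(\hat\beta_A)=\sigma^2(\beta_A)+O(n^{-1/4})$. ∎

In particular, on $\mathcal E_n$,
$$\mathrm{Sar}(A)\le t\quad\Longrightarrow\quad d_A\le C(\sqrt t+X)/\sqrt n. \tag{3}$$

For two parameters, put $\Delta^2=n\,\mathrm{tr}\{\Omega^{-1}(\theta-\tilde\theta)^\top Q_n(\theta-\tilde\theta)\}$. Under $\theta$, the log likelihood ratio of $\theta$ to $\tilde\theta$ is $N(\Delta^2/2,\Delta^2)$. Thus, for every event $F$ and every $t$,
$$\Pr\nolimits_\theta(F)\le e^t\Pr\nolimits_{\tilde\theta}(F)+\Pr\{N(\Delta^2/2,\Delta^2)>t\}. \tag{4}$$

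### A.2 The Geometry of Rivals

**Lemma 2.** For $|A|\ge P$, the function $d_A$ is a seminorm in $x$ whose kernel $H_A$ has codimension $\mathrm{cost}(A)$. Consequently $\Pr(d_A\le t)\le Ct^{\mathrm{cost}(A)}$ for all $t>0$. Every $A\ne G_0$ with $|A|\ge g$ has positive cost.

*Proof.* The linear map $x\mapsto\Gamma_A$ has as its range the direct sum of the column spaces of the matrices $\gamma_{A\cap G_l}$. By Assumption 2, this range has dimension $\sum_l\min(|A\cap G_l|,P)$. It contains the $P$-dimensional column space of $\gamma_A$, and $d_A$ is the distance to that space. This proves the first claim.

The second claim follows because $f$ is bounded with compact support. Finally, the cost is zero only if $|A|=P$ or $A$ lies within one group. ∎

*Proof of Proposition 1.* A rival has at most $s+P-1$ elements, and
$$|A|=P+\mathrm{cost}(A)+\sum_{l\ge1}(|A\cap G_l|-P)_+ .$$
If its cost is at most $r$, at most $\lfloor r/P\rfloor+1$ terms of the sum are positive. This gives the upper bound.

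To attain it, take those of the first $\lfloor r/P\rfloor+1$ invalid groups that have more than $P$ members. Each uses $P$ units of the budget $P+\lfloor r\rfloor$ for $\sum_l\min(|A\cap G_l|,P)$. For each remaining unit, add one IV, stopping if all invalid IVs and $P-1$ valid IVs have been used. ∎

We use two further facts. First, if $k<\infty$, then
$$k\le g-P, \tag{5}$$
because any $g$ elements of a sufficiently large rival form a rival of cost at most $g-P$.

Second, for every rival $A$,
$$H_A\text{ contains points arbitrarily near }x^\circ\text{ at which }\beta_A\ne b_0. \tag{6}$$
Indeed, choose a small $w\ne0$ with $\gamma_{A\cap G_0}w=0$, and replace $b_0=b^\circ$ by $b^\circ+w$.

**Lemma 3.** Suppose $k<\infty$ and $M_k>g$. Every rival of cost $k$ with more than $g$ elements lies in a member of $\mathcal A$. For $A\in\mathcal A$ and $|B|>g$:

(i) If $B\subseteq A$, then $H_B=H_A$.

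(ii) If $B\not\subseteq A$, then $H_A\not\subseteq H_B$.

(iii) $|A|<2g-P$.

*Proof.* Completing the groups that a rival meets in at least $P$ IVs leaves its cost unchanged. This proves the first claim.

(i) The set $B$ is a rival with more than $g$ elements, so its cost is at least $k$. Since $H_B\supseteq H_A$, the subspaces are equal.

(ii) Suppose $H_A\subseteq H_B$. By (5), $\mathrm{cost}(B)\le k<|B|-P$. Hence $|B\cap G_l|>P$ for some $l\ge0$, and $\beta_B=b_l$ on $H_B$. Choose $j\in B\setminus A$, say $j\in G_i$. The definition of $\mathcal A$ gives $|A\cap G_i|\le P-1$.

Whenever $\gamma_{A\cap G_i}w=0$, the point with $b_i=w$ and all other components zero lies in $H_A$. By Assumption 2, we can choose $w$ so that it is not orthogonal to one prescribed row outside $A\cap G_i$.

- If $i\ne l$, choose $\gamma_j^\top w\ne0$. Then $\beta_B=0$ but $\Gamma_j\ne0$.
- If $i=l$, take $j'\in B\setminus G_l$, which exists because $|B|>g$, and choose $\gamma_{j'}^\top w\ne0$. Then $\beta_B=w$ but $\Gamma_{j'}=0$.

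Both cases contradict the concordance of $B$.

(iii) By (5), $A$ contains an invalid group $G_l$ with $m_l>P$. Deleting all but $P-1$ of its members leaves a rival of cost $k-1$. Therefore $|A|-m_l+P-1<g$, and $m_l\le g-1$ gives the claim. ∎

Let $H_A^\circ$ be $H_A$ with the subspaces $H_B$ in (ii) removed. It is open and of full measure in $H_A$. At $h\in H_A^\circ$, every concordant set with more than $g$ elements lies in $A$. Hence $\theta(h)\in\Theta$, with $V(\theta(h))=A$ and $\beta(\theta(h))=\beta_A(h)$. In particular, the sets $H_A^\circ$ are disjoint.

### A.3 Proof of Theorem 2

**Part (a).** We construct two partitions whose parameter distributions nearly overlap on a set of mass of order $n^{-k/2}$.

*Step 1: choosing the rival.* Fix a partition, put $V=G_0$, and call an invalid group *large* if it has more than $P$ members. Among rivals of size $g$ and cost $k$, choose $A$ with the most valid IVs. Write $t_l=|A\cap G_l|$. Every large group is contained in $A$ or disjoint from it. Otherwise one of the following would apply.

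- If $P\le t_l<m_l$, adding a member of $G_l$ increases the size at no cost.
- If $1\le t_l<P$ and $t_0<P-1$, exchanging a member of $G_l$ for a valid IV preserves size and cost.
- If $1\le t_l<P$ and $t_0=P-1$, remove $P-t_l$ valid IVs and add the rest of $G_l$. This preserves the cost and increases the size by $m_l-P$.

The first and third cases contradict $M_k=g$. The second contradicts the choice of $A$.

*Step 2: the second partition.* Apply a permutation that exchanges $A\setminus V$ with $V\setminus A$ and fixes the other IVs. The new valid group is $A$. Large groups inside $A$ become subsets of $V$, and the other large groups are unchanged.

Let $\mathcal L$ and $\tilde{\mathcal L}$ be the ranges of $x\mapsto\Gamma$ under the two partitions. Each consists of the vectors for which its valid group and its large groups are concordant. By Step 1,
$$\mathcal M=\mathcal L\cap\tilde{\mathcal L}=\{\Gamma\in\mathcal L:A\text{ is concordant}\}.$$
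Since $\dim\mathcal L=\dim\tilde{\mathcal L}$, the subspace $\mathcal M$ has codimension $k$ in both.

*Step 3: testing.* Under either partition, $\Gamma$ has a density on its range that is bounded below near $\gamma b^\circ$. By (6), this neighbourhood contains a closed ball $\mathcal N$ of $\mathcal M$ on which $\|\beta_A-\beta_V\|>3\delta$, for some $\delta\in(0,1)$.

Let $O$ and $\tilde O$ map $\mathbb R^k$ isometrically onto the orthogonal complements of $\mathcal M$ in $\mathcal L$ and $\tilde{\mathcal L}$. For $h\in\mathcal N$ and $\|v\|\le1$, compare
$$\Gamma=h+Ov/\sqrt n\qquad\text{and}\qquad\tilde\Gamma=h+\tilde Ov/\sqrt n.$$
The true effects are $\beta_V(\Gamma)$ and $\beta_A(\tilde\Gamma)$. They are more than $2\delta$ apart for large $n$, while $\Delta$ is uniformly bounded.

Apply (4) with a large fixed $t$ to the event that $\hat\beta$ is within $\delta$ of the first effect. It follows that the two probabilities of an error exceeding $\delta$ sum to at least $c$. Integration over $h$ and $v$ has Jacobian $n^{-k/2}$. Both partitions have positive probability, which proves (a).

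**Part (b).** Fix $A\in\mathcal A$, $h\in H_A^\circ$ and $v\in H_A^\perp$. A consistent estimator converges to $\beta_A(h)$ under $\theta(h)$. The distance $\Delta$ to $\theta(h+v/\sqrt n)$ is bounded, so (4) gives the same limit under the latter parameters. Changing variables and applying Fatou's lemma,
$$\liminf n^{k/2}R_n\ge\int_{H_A^\perp}\int_{H_A}\ell\big(\beta_A(h)-b_0(h)\big)f(h)\,dh\,dv .$$
The inner integral is positive by (6) and does not depend on $v$. The right side is therefore infinite.

**Part (c).** By Lemma 3(i), each $d_B$ in the definition of $U_A$ is a norm on $H_A^\perp$. Together with (6), this gives $0<C_*<\infty$.

Put $\tau_n=(r\log n/n)^{1/2}$. Fix $h\in H_A^\circ$ and $v\in\sigma(\beta_A(h))U_A$. Choose $B\subseteq A$ with $|B|>g$ and
$$\lambda=d_B(v)^2/\sigma^2(\beta_A(h))<1 .$$
Let $\theta_n=\theta(h+\tau_nv)$, $b=\beta_B(\theta_n)$ and $a=(1,-b^\top)^\top$.

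Let $\rho\in\mathbb R^J$ minimize $\rho^\top Q\rho$ subject to $\rho_B=(\theta_na)_B$. The Schur complement formula gives $\rho^\top Q\rho=\tau_n^2d_B(v)^2$. Define
$$\tilde\theta_n=\theta_n-\rho\,a^\top\Omega/\sigma^2(b).$$
Then $(\tilde\theta_na)_B=0$, so $B$ is concordant at $\tilde\theta_n$. Also $\tilde\theta_n\to\theta(h)$, and the distance between $\theta_n$ and $\tilde\theta_n$ satisfies
$$\Delta^2=n\rho^\top Q_n\rho/\sigma^2(b)=(\lambda+o(1))\,r\log n .$$

We check that Definition 3 applies to $\tilde\theta_n$ for large $n$. Assumption 2 holds by continuity. Any set with more than $g$ elements that is concordant at $\tilde\theta_n$ is concordant at $\theta(h)$, and hence lies in $A$. By Lemma 3(iii), it shares at least $P$ elements with $B$, so its estimand is $b$. Thus $\tilde\theta_n\in\Theta$ and $V(\tilde\theta_n)\supseteq B$. At $\theta(h)$, concordant sets not contained in $A$ have at most $g<|B|$ elements, as required.

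Stability now gives $\Pr_{\tilde\theta_n}(\|\hat\beta-\beta_A(h)\|>\delta)\le n^{-r/2+o(1)}$ for every $\delta>0$. Apply (4) with $t=\lambda'(r/2)\log n$, where $\lambda<\lambda'<1$. Both terms on its right side tend to zero. Hence $\hat\beta\to\beta_A(h)$ in probability under $\theta_n$, and the expected loss tends to $\ell(\beta_A(h)-b_0(h))$.

Finally, restrict $h$ to compact subsets of the disjoint sets $H_A^\circ$. For large $n$, the resulting sets of points $h+\tau_nv$ are disjoint across $A$. The Jacobian is $\tau_n^k$. Apply Fatou's lemma and then let the compact subsets exhaust $H_A^\circ$. This shows that $\liminf\tau_n^{-k}R_n$ is at least (1). Averaging over partitions proves (c). ∎

### A.4 Proof of Theorem 3

On $\mathcal E_n$, Lemma 1(i) gives $\sqrt n\|\hat\beta_V-\beta\|\le CX$. Asymptotic normality and uniform integrability therefore give $n^{r/2}R_n^{or}\to\mu_r\in(0,\infty)$, the average $r$-th absolute moment of the oracle's limit law.

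**Lemma 4.** Let $1\le\xi_n=n^{o(1)}$. Suppose $|\hat A|\ge g$ and $\mathrm{Sar}(\hat A)\le2\xi_n$ on an event $F_n\subseteq\mathcal E_n$ with $\Pr(F_n^c)=o(n^{-r/2})$. Then
$$\Pr(F_n,\hat A=A)\le C(\xi_n/n)^{\mathrm{cost}(A)/2}, \tag{7}$$
$$R_n(\hat\beta_{\hat A})=R_n^{or}+o(n^{-r/2})+E\big[\ell(\hat\beta_{\hat A}-\beta);\,F_n,\ \hat A\text{ is a rival}\big]. \tag{8}$$

*Proof.* Put $\eta=(\sqrt{\xi_n}+X)/\sqrt n$. By (3), the event in (7) implies $d_A\le C\eta$. Conditioning on $X$ and applying Lemma 2 proves (7).

In particular, $\Pr(F_n,\hat A\ne V)\to0$. By uniform integrability, the oracle's expected loss on this event is $o(n^{-r/2})$.

If $A\ne V$ has at least $g$ elements and is not a rival, it contains $P$ valid IVs. Assumption 2 then gives $\|\beta_A-\beta\|\le Cd_A$. By Lemma 1(i), the loss from selecting $A$ is at most $C\eta^r$. Given $X$, the probability of selecting it on $F_n$ is at most $C\eta$. Its contribution is thus at most $CE\eta^{r+1}=o(n^{-r/2})$. Since $\ell\le1$, the event $F_n^c$ is also negligible. ∎

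For Algorithm 1, take $F_n=\mathcal E_n\cap\{\mathrm{Sar}(V)\le\xi_n\}$. Uniformly over compact parameter sets, Lemma 1(iii) gives
$$\Pr(F_n^c)\le C\xi_n^{J/2}e^{-\xi_n/2}+Ce^{-c\sqrt n}=o(n^{-r/2}).$$

*Stability and the oracle property.* Take a sequence as in Definition 3. On $F_n$, the selected set has at least $|V(\theta_n)|$ elements. By (3), it is concordant at the limit $\theta$ for large $n$. It therefore lies in $V(\theta)$, and Lemma 1(i) gives $\hat\beta_{\hat A}=\beta(\theta)+o(1)$ on $F_n$. This proves stability. For a constant sequence, the same argument gives $\hat A=V$ on $F_n$, and hence the oracle property.

*Risk.* Every rival with at least $g$ elements has cost at least $k$. If $k>r$, (7) and (8) finish the proof.

Suppose $k\le r$. By (7), rivals of cost at least $k+1$ contribute $o(n^{-k/2})$. If a rival $A$ of size $g$ is selected on $F_n$, then $\mathrm{Sar}(A)\le\mathrm{Sar}(V)\le CX^2$. By (3), this implies $d_A\le CX/\sqrt n$, which has probability $O(n^{-k/2})$. This settles the case $M_k=g$.

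If $M_k>g$, all terms considered so far, including $R_n^{or}$, are $o(\tau_n^k)$. By Lemma 3, it remains to bound the loss on the events $F_n\cap\{\hat A\subseteq A,\ |\hat A|>g\}$ for $A\in\mathcal A$.

Write $x=h+\tau_nv$, with $h\in H_A$ and $v\in H_A^\perp$. By (3) and Lemma 3(i), this event requires $\|v\|\le C(1+X)$. After division by the Jacobian $\tau_n^k$, the integrand is therefore bounded by the integrable function $C\,1\{\|h\|\le C\}e^{-c\|v\|^2}$.

For fixed $(h,v)$ and $B\subseteq A$ with $|B|>g$, Lemma 1 gives, in probability,
$$\frac{\mathrm{Sar}(B)}{\xi_n}\to\frac{d_B(v)^2}{\sigma^2(\beta_A(h))},\qquad \hat\beta_B\to\beta_A(h).$$
The integrand thus tends to zero when $v$ is outside the closure of $\sigma(\beta_A(h))U_A$. Elsewhere its upper limit is at most $\ell(\beta_A(h)-b_0(h))f(h)$. The boundary of $U_A$ is null, so the reverse Fatou lemma gives $\limsup\tau_n^{-k}R_n\le C_*$. Theorem 2(c) supplies the matching lower bound. ∎

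### A.5 Proof of Theorem 4

The next lemma needs no separation between families.

**Lemma 5.** Let $\theta$ range over a compact set satisfying Assumption 2, and let $B$ be concordant with $|B|>P$. There is $c>0$ such that, for large $n$, on $\mathcal E_n\cap\{X^2\le c\xi_n\}$, AHC returns an accepted set with at least $|B|$ IVs.

*Proof.* Put $N=\binom JP$. By Lemma 1(i), the estimates from the $P$-subsets of $B$ are within $\eta=CX/\sqrt n$ of each other.

Suppose these estimates are not yet in one cluster, and all clusters have diameter at most $d$. Two clusters containing such estimates have means within $2d+\eta$ of each other. Ward's weights lie in $[1/2,N/4]$. The pair actually joined therefore has means within $\sqrt N(2d+\eta)$, and its union has diameter at most $2d+\sqrt N(2d+\eta)$.

Initially $d=0$, and there are fewer than $N$ merges. Let $K^*$ be the number of clusters when the estimates from $B$ are first united. By induction, every cluster at that stage has diameter at most $C\eta$.

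Let $A$ be the set of IVs appearing in any one of these clusters, and let $b$ be one of its estimates. For each $j\in A$, the cluster contains an estimate $b^{(j)}$ with $\hat\Gamma_j=\hat\gamma_j^\top b^{(j)}$. Hence $|\hat\Gamma_j-\hat\gamma_j^\top b|\le C\eta$. By (2), $\mathrm{Sar}(A)\le CX^2$, so $A$ is accepted if $c$ is small.

AHC therefore stops at some $K\le K^*$. At each such $K$, the largest cluster has at least $\binom{|B|}P$ estimates, and so involves at least $|B|$ IVs. ∎

**Part (a).** Apply Lemma 5 with $B=V$. Its event fails with probability at most $Ce^{-c\xi_n}+Ce^{-c\sqrt n}$, which is smaller than every power of $1/n$. Equations (7) and (8) give the result.

**Part (b).** Since $B\not\subseteq V$, we have $\beta_B\ne\beta$ and $|B\cap V|\le P-1$. Choose $w\in\mathbb R^J$ that vanishes on $B$ and such that, for every $S\subseteq V$ with $|S|>P$, the vector $w_S$ is outside the column space of $\gamma_S$. For a single $S$, a coordinate vector indexed by an element of $S\setminus B$ has this property, by Assumption 2. A common $w$ exists because finitely many proper subspaces cannot cover a vector space.

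Obtain $\theta_n$ by replacing $\Gamma$ with $\Gamma+t_0\sqrt{\xi_n/n}\,w$. For a large fixed $t_0$, Lemma 1(ii) shows that, under $\theta_n$, every such $S$ is rejected with probability tending to one.

The set $B$ remains concordant. By Lemma 5, with probability tending to one, AHC returns an accepted set with more than $P$ elements. By (3), this set is concordant at $\theta$. It is not contained in $V$, so its estimand differs from $\beta$. Hence $\Pr_{\theta_n}(\|\hat\beta_{AHC}-\beta\|>\delta)\to1$ for some $\delta>0$.

The distance between $\theta_n$ and $\theta$ satisfies $\Delta^2=O(\xi_n)$. Apply (4) to the pair $(\theta_n,\theta)$, with $t$ a sufficiently large multiple of $\xi_n$. ∎

### A.6 Proof of Theorem 1

If $k>r$, use Theorem 3. Otherwise, let $\hat\beta$ have the oracle property, so that it is consistent. If $k<r$, or if $k=r$ and $M_k>g$, Theorem 2(a) and (b) give $R_n/R_n^{or}\to\infty$.

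In the remaining case, $k=r$ and $M_k=g$. Take $c$ and $\delta<1$ from Theorem 2(a). For fixed $t>0$ and large $n$,
$$n^{r/2}R_n\ge E\min\big(\sqrt n\|\hat\beta-\beta\|,t\big)^r+(n^{r/2}\delta^r-t^r)\Pr(\|\hat\beta-\beta\|>\delta).$$
Let $n\to\infty$, using the oracle property and bounded convergence, and then let $t\to\infty$. This gives $\liminf n^{r/2}R_n\ge\mu_r+c\delta^r>\mu_r$. ∎

### A.7 Proof of Proposition 2

Work on $\mathcal E_n\cap\{X\le\log n\}$, whose complement has probability $o(1/\log n)$. The just-identified estimates are within $o(1)$ of $2.5$, $1.25$ or $0$. Ward's algorithm therefore completes the three groups before joining any two of them. At $K=1,2$, the largest cluster mixes groups and is rejected. At $K=3$, it is $V$.

The vector $\zeta=\sqrt n\hat\Gamma_V$ is $N(0,\sigma^2(0)W_{n,V}^{-1})$. Its $W_{n,V}$-orthogonal decomposition is
$$\zeta=\gamma_Vt+\sigma(0)\rho U .$$
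Here $\rho^2\sim\chi_8^2$, and $U$ is independent of $\rho$ and uniform on the unit sphere orthogonal to $\gamma_V$. Replacing $\hat\gamma$ by $\gamma$ changes $\sqrt{nT_V}$ and each $\sqrt n\hat\beta_j$, $j\in V$, by $O(X^2/\sqrt n)$. Consequently,
$$\mathrm{Sar}(V)=\rho^2+o(1),\qquad \sqrt n\hat\beta_j=t+\sigma(0)\rho U_j/0.4+o(1)\quad(j\in V).$$

Let $\xi_n$ be the critical value for $V$. By the form of the $\chi^2_8$ tail, both $\Pr(\rho^2>\xi_n-1)$ and $\Pr(\xi_n+1<\rho^2<2\xi_n)$ have order $1/\log n$. The first of these facts and the oracle's $O(1/n)$ risk give the upper bound.

For the lower bound, require $\xi_n+1<\rho^2<2\xi_n$, so that $V$ is rejected. Also require $U$ to be within a small fixed distance of a point of its sphere that is constant on four coordinates and constant on the other five. The joint event has probability at least $c/\log n$. On it, the valid estimates form two subgroups at distance of order $\sqrt{\xi_n/n}$, with diameters a small fraction of that distance.

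Let $G_1=\{1,\dots,6\}$ and $\tilde\zeta=\sqrt n(\hat\Gamma_{G_1}-2.5\hat\gamma_{G_1})$. Since $Q^{-1}$ is tridiagonal, the covariance between the jointly normal vectors $\tilde\zeta$ and $\rho U$ tends to zero. Thus $\tilde\zeta$ is an $o(1)$ matrix times $\rho U$, plus an independent $O_p(1)$ term. Conditionally on the joint event, $\tilde\zeta=o_p(\sqrt{\xi_n})$. Hence $\mathrm{Sar}(G_1)=o_p(\xi_n)$, and the estimates from $G_1$ have diameter $o_p(\sqrt{\xi_n/n})$.

With conditional probability tending to one, Ward's algorithm therefore completes $G_1$ and both valid subgroups before it joins the subgroups. After that join, the largest cluster is $V$ or a mixture of groups, and it is rejected. Immediately before the join, the largest clusters are complete invalid groups of size six. The one with the smallest Sargan statistic is accepted, because $G_1$ is. The returned estimate is then $2.5+o(1)$ or $1.25+o(1)$, which proves the lower bound. ∎
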